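# Minimal number of measurements allowing $L^1$-synchronization of observers for gas networks with weak shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider state estimation for the barotropic Euler equations on networks of pipes of equal diameter, for entropy solutions of small total variation near a state of rest. Measurements are taken at the boundary nodes and at some points inside the pipes. Synchronization means an exponential $L^1$-estimate that is linear in the initial error and in the measurement error.

For the linear wave equation, one inner measurement point per independent cycle is known to suffice. For the Euler equations we show that the nodal observer synchronizes if and only if an explicit quadratic form on the graph of unmeasured pipes between junctions is positive definite. If four pipes meet at every junction, this says that the components of that graph are Dynkin diagrams of type $A$, $D$ or $E$.

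We also find the optimal rate. We prove that no other observer is faster, provided that the inner measurement points, if there are any, are far enough from the junctions. In particular, there are trees on which boundary measurements are insufficient for every observer and all pipe lengths.

## 1. Introduction

This paper asks how many sensors are needed to track the flow in a gas network when the flow may contain shocks. The initial state is unknown. Density and velocity are measured at the boundary nodes and at a few points inside the pipes. An observer turns these measurements and an initial guess into an estimate of the current state.

We say that an observer synchronizes if its $L^1$-error is bounded by an exponentially decaying multiple of the initial error plus a multiple of the measurement error (Definition 2.1). The $L^1$-norm is the natural one here, since moving a shock by $h$ changes a solution by order $h^{1/p}$ in $L^p$.

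Giesselmann and Kunkel [14] answered the question for the linear wave equation and the nodal observer of [16], which is a copy of the system that uses measured values as boundary data. Without friction, it synchronizes in $L^2$ if and only if every cycle contains a measurement point. A related condition governs the internal controllability of linear waves on graphs [2]. For classical solutions of quasilinear wave equations, trees are exactly observable from the boundary [15].

For entropy solutions, well-posedness at a junction is proved in [7, 8]. Exponential stabilization of equilibria is known for $2\times2$ systems on an interval [9], for gas flow on a star-shaped network [6], and for scalar laws coupled at the boundary [3]. These works give sufficient conditions for convergence to an equilibrium. Coron and Nguyen [10] showed that already for classical solutions the stability of a quasilinear system depends on the norm.

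Our main result is a necessary and sufficient condition for synchronization with all small entropy solutions obtained by front tracking. Call a pipe *blind* if it joins two junctions and carries no sensor. Let $K$ be the matrix of absolute values of the reflection and transmission coefficients between blind pipes. Together with the pipe lengths it determines a number $\mu_*$, which is positive exactly if the spectral radius $r(K)$ is less than one.

- The nodal observer synchronizes with every positive rate below $\mu_*$ and with no rate above $\mu_*$ (Theorem 3.2, Corollary 4.6).
- No observer of any kind has a rate above $\mu_*$. This holds for all pipe lengths if only boundary measurements are taken. Inner measurement points have to satisfy the distance condition (10) (Corollary 4.6).
- The condition $r(K)<1$ is equivalent to the positivity of a quadratic form of Cartan type. This gives the minimal number of measurements (Theorem 5.2). On trees, this number can be proportional to the size of the network.

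The main work lies in the lower bound, which combines two nonlinear effects. A junction of degree $d$ preserves the energy of a pulse, but multiplies its $L^1$-norm by $3-4/d$. In the linear theory, this growth is reduced by cancellation between waves that have taken different routes. We show that an arbitrarily small background flow can prevent all such cancellations. We then arrange that every part of a perturbation that travels towards a sensor is absorbed by a shock before it arrives, while the parts in the blind pipes survive.

The upper bound adapts the functional of Bressan, Liu and Yang [5], with an averaged matrix as in [17] and exponential weights as in [9]. The reduction to Burgers' equation is weakly nonlinear geometric optics [12]. Lemma 4.2 is modelled on the proof that generic circle homeomorphisms generate a free group [13].

Section 2 describes the model. Section 3 proves synchronization of the nodal observer, Section 4 proves the lower bound, and Section 5 counts the measurements.

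## 2. Model equations and observer system

Let $G$ be a finite connected graph without loops or multiple edges. Its edges are called *pipes*. Its nodes are *boundary nodes*, of degree one, or *junctions*, of degree $d_\nu\ge3$. There is at least one junction, and $M$ denotes the maximal degree. Finitely many *measurement points* lie in the interior of the pipes. We regard them as nodes of degree two, which divide the pipes into *edges*.

On each edge, $U=(\rho,\rho v)$ satisfies
$$
\partial_tU+\partial_xf(U)=g(U),\qquad f(U)=(\rho v,\ \rho v^2+p(\rho)),\qquad g(U)=(0,\ -\gamma\rho v|v|), \tag{1}
$$
where $\gamma\ge0$ and $p$ is smooth. At a reference density $\bar\rho>0$ we assume
$$
c^2:=p'(\bar\rho)>0,\qquad \alpha:=\frac12+\frac{\bar\rho\,p''(\bar\rho)}{4c^2}>0 .
$$
This covers isothermal and polytropic gases. We identify $U$ with its Riemann invariants $R_\pm=\int_{\bar\rho}^\rho\sqrt{p'(r)}\,r^{-1}dr\pm v$. The characteristic speeds are
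$$
\lambda_\pm=\pm(c+\alpha R_\pm)+O(|R_\mp|+R_\pm^2).
$$
We write $\|R\|$ for the integral of $|R_+|+|R_-|$ over the network.

At junctions and measurement points, the pressure is continuous and mass is conserved. As in [14], this is exactly the linear relation
$$
R^e_{\rm out}=-R^e_{\rm in}+\frac2{d_\nu}\sum_{e'\ni\nu}R^{e'}_{\rm in} \tag{2}
$$
between the invariants that leave and reach the node $\nu$.

Each directed edge carries one invariant. We collect the values at the starts of all directed edges in a vector $R_{\rm out}$, and those at the ends in $R_{\rm in}$. The **original system** consists of (1) and
$$
R_{\rm out}=BR_{\rm in}+b .
$$
Here $B$ encodes (2) and has zero rows at the boundary nodes, where the data $b$ are prescribed. The measurement $Y_R(t)$ consists of the traces of $R_+$ and $R_-$ at all boundary nodes and measurement points.

The **nodal observer** $S$ starts from a guess $z$, solves (1), and satisfies (2) at the junctions. At boundary nodes and measurement points, $S_{\rm out}$ is read from a record $Y$ of the measurements, which may contain errors. Its coupling matrix $\hat B$ is obtained from $B$ by setting the rows at measurement points to zero.

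### Entropy solutions

Let $H_k(\sigma;U)$, $k=\pm$, be the state on the $k$-th Hugoniot curve through $U$ at which $R_k$ has changed by $k\sigma$. Let $\omega_k(\sigma;U)$ be the speed of this jump, which is admissible for $\sigma<0$. Across the jump, $R_{-k}$ changes by $O(|\sigma|^3)$, and $\omega_k$ is the mean of the two values of $\lambda_k$ up to $O(\sigma^2)$ [4, Chapter 5].

Let $\tau=\ell_{\min}/(4c)$, where $\ell_{\min}$ is the length of the shortest edge. The intervals $[n\tau,(n+1)\tau]\cap[0,T]$ are called *windows*.

An *approximation* on one edge and one window is a function $U$ with finitely many straight fronts of speed $|\omega|\le2c$. Between the fronts it is constant in $x$, and continuous and piecewise affine in $t$. Each front carries a family $k$ and a constant strength $\sigma$. If $U^l,U^r$ are the adjacent states, its *defect* is
$$
|U^r-H_k(\sigma;U^l)|+|\sigma|\,|\omega-\omega_k(\sigma;U^l)|+\max(\sigma,0)^2 .
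$$
We use three further terms.

- The *residual* is the time integral of the sum of the defects, plus the integral of $|\partial_tU-g(U)|$ between the fronts.
- The *production* is the sum of all increases of $\sum|\sigma|$, taken over both families separately and over all points where fronts begin after the initial time.
- The approximation is *$\delta$-small* if $|R_\pm|\le\delta$ and the initial value of $\sum|\sigma|$ plus the production is at most $\delta$.

A function $R$ on $[0,T]\times G$ is *$\delta$-small with residual at most $r$* if the following holds on every edge and window. There are $\delta$-small approximations that converge to $R$ in $L^1$ at each time, whose traces converge in $L^1$ to those of $R$, and whose residuals have upper limit at most $r$. Moreover, $R(t)$ and the traces have total variation at most $\delta$.

If $r=0$ and the nodal conditions hold, we call $R$ a *$\delta$-small solution*. The *size* of initial and boundary data is the sum of their supremum norms, the variation of the initial data, and the largest variation of the boundary data on a window.

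We use the following known result.

**(E)** *There are $\varepsilon_0,C_0>0$ such that, for data of size $\varepsilon\le\varepsilon_0$, the original system and the nodal observer have $C_0\varepsilon$-small solutions on one window.*

This is provided by front tracking with fractional steps for $g$, see [1], [8] and [7, Theorem 2.3 and Section 4]. These papers treat one node, which suffices because no front crosses an edge within a window. In the terms above, the Glimm functional bounds the production, non-physical fronts have $\sigma=0$, and the increment of a fractional step is spread linearly over that step.

**Definition 2.1.** An *observer* is any rule that assigns a state $S(T)$ to a guess $z$ and a record $Y$ on $[0,T]$. It *synchronizes with rate* $\mu>0$ if there are $\delta,C>0$ such that
$$
\|S(T)-R(T)\|\le Ce^{-\mu T}\|z-R(0)\|+C\int_0^Te^{-\mu(T-t)}|Y-Y_R|\,dt \tag{3}
$$
for all $T>0$, all $\delta$-small solutions $R$ of the original system, and all $(z,Y)$ of size at most $\delta$.

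This is the exponential form of the usual robustness requirement for observers [19].

Let $G_b$ be the graph formed by all junctions and the blind pipes, and let $\ell_{\max}$ be the length of the longest blind pipe. For directed blind pipes $a,a'$ put
$$
K_{aa'}=|B_{aa'}|,\qquad (K_\mu)_{aa'}=K_{aa'}\,e^{\mu\ell^{a'}/c}.
$$
The nonzero entries of $K$ are $1-2/d_\nu$ for a reflection and $2/d_\nu$ for a transmission. If there is a blind pipe, $r(K_\mu)$ increases continuously and strictly from $0$ to $\infty$. We then define $\mu_*\in\mathbb R$ by $r(K_{\mu_*})=1$. Otherwise we set $\mu_*=\infty$.

## 3. Synchronization of the nodal observer

### 3.1. Stability inequality on networks

**Lemma 3.1.** *Let $B'$ be $B$ or $\hat B$. Suppose that $\mu\in\mathbb R$ and positive weights $y_a$ on the directed edges satisfy*
$$
\sum_ay_a|B'_{aa'}|<y_{a'}e^{-\mu\ell^{a'}/c}\qquad\text{for all }a'. \tag{4}
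$$
*For every $\mu'<\mu$ there are $\delta,C>0$, independent of $T$, with the following property. If $R,S$ are $\delta$-small with residual at most $r$, then $\Delta=S-R$ satisfies*
$$
e^{\mu'T}\|\Delta(T)\|+\int_0^Te^{\mu't}|\Delta_{\rm in}|\,dt\le C\|\Delta(0)\|+C\int_0^Te^{\mu't}|\Delta_{\rm out}-B'\Delta_{\rm in}|\,dt+C_T\,r .
$$
*This remains true if the windows of one of the two functions are shifted in time.*

*Proof.* **The functional.** Let $U,V$ be approximations of $R,S$ on an edge $[0,\ell]$ and a common time interval. Let $\lambda_\pm(U,V)$ and $r_\pm(U,V)$ be the eigenvalues and eigenvectors of $\int_0^1Df(U+\vartheta(V-U))\,d\vartheta$. They are symmetric in $U$ and $V$. We normalize $r_\pm$ by $DR_\pm(\bar\rho,0)\,r_\pm=\pm1$ and write
$$
V-U=q_+r_++q_-r_- .
$$
Then $q_\pm=\pm(R_\pm(V)-R_\pm(U))+O(\delta)|V-U|$.

For $i=\pm$, let $A_i(t,x)$ be the sum of $|\sigma|$ over the following fronts.

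- The fronts of family $-i$ in $U$ and $V$ that lie to the right of $x$ if $i=+$, and to the left of $x$ if $i=-$.
- If $q_i>0$, the fronts of family $i$ in $V$ to the left of $x$ and in $U$ to the right of $x$. If $q_i\le0$, left and right are exchanged.

Let $P(t)$ be the production of $U$ and $V$ after time $t$. Let $y_\pm$ be the weights of the two directions of the edge, and put
$$
\beta_+=y_+e^{-\mu x/c},\qquad\beta_-=y_-e^{-\mu(\ell-x)/c},
$$
$$
W_i=\beta_i+\kappa(A_i+P),\qquad\Phi=\sum_i\int_0^\ell W_i|q_i|\,dx .
$$
We will choose $\kappa$ large and then $\delta\le1/\kappa$ small. Until $\kappa$ is fixed, all constants are independent of it.

When fronts begin or end, the decrease of $P$ compensates any increase of $A_i$, so $\Phi$ does not increase. Between the fronts,
$$
|\partial_tq_i|\le C\delta|V-U|+C|\partial_tU-g(U)|+C|\partial_tV-g(V)|,
$$
since $g$ and its Lipschitz constant are $O(\delta)$. Hence, for almost all $t$,
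$$
\dot\Phi\le\sum_{\rm fronts}E+\sum_i\int_0^\ell\big(\lambda_i\beta_i'|q_i|+C|\partial_tq_i|\big)dx-\sum_i\Big[W_i|q_i|\lambda_i\Big]_{x=0}^{x=\ell}. \tag{5}
$$
Here $E=E_++E_-$, and $E_i$ is the jump of $W_i|q_i|(\lambda_i-\omega)$ from left to right. Coinciding fronts of $U$ and $V$ are treated as two adjacent fronts.

**Estimate at a front.** We claim that $E$ is at most a constant times the defect. By symmetry, let the front belong to $V$. Let $k$ be its family and $j=-k$.

The expression $W_i|q_i|$ is Lipschitz in $q_i$. Therefore replacing $V^r$ by $H_k(\sigma;V^l)$, and then $\omega$ by $\omega_k$, changes $E$ by at most a multiple of the defect. So we may assume the Rankine–Hugoniot condition, with $\omega=\lambda_k(V^l,V^r)$.

Put $F_i=q_i(\lambda_i-\omega)$ and $D=|q_k^lq_k^r|+|q_j^l|+|q_j^r|$. We apply the mean value theorem to $\lambda_k(U,V^l)-\lambda_k(V^r,V^l)$ and to $\lambda_k(U,V^r)-\lambda_k(V^l,V^r)$. This gives
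$$
F_k^l=-a^lq_k^lq_k^r+O(|q_k^lq_j^r|),\qquad F_k^r=-a^rq_k^lq_k^r+O(|q_k^rq_j^l|), \tag{6}
$$
with $a^l,a^r=\alpha/2+O(\delta)$. In particular, all $F_i$ are $O(D)$. The vector $\sum_iF_ir_i=f(V)-f(U)-\omega(V-U)$ does not jump, and $r_i$ jumps by $O(|\sigma|)$. Thus
$$
|F_i^r-F_i^l|\le C|\sigma|D. \tag{7}
$$

For the family $j$ we have $j(\lambda_j-\omega)\ge c$. If $q_j^lq_j^r>0$, then $W_j$ jumps by $-j\kappa|\sigma|$. Otherwise, (7) gives $|F_j^l|+|F_j^r|\le C|\sigma|D$. In both cases, with some $c_1>0$,
$$
E_j\le-c_1\kappa|\sigma|\,(|q_j^l|+|q_j^r|)+C|\sigma|D .
$$

For the family $k$, first let $q_k^lq_k^r>0$. Then $W_k$ jumps by $\kappa|\sigma|\operatorname{sgn}q_k$, and (6), (7) give
$$
E_k=\kappa|\sigma|F_k^l+O(|\sigma|D)\le-c_1\kappa|\sigma|\,|q_k^lq_k^r|+C|\sigma|D .
$$
Now let $q_k^lq_k^r\le0$. Since $q_k^r-q_k^l=\sigma(1+O(\delta))$, both values are $O(|\sigma|)$, and the error terms in (6) are $O(|\sigma|D)$. If $\sigma<0$, then $q_k^l\ge0\ge q_k^r$ and
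$$
E_k=-W_k^rF_k^r-W_k^lF_k^l\le-c_1|q_k^lq_k^r|+C|\sigma|D .
$$
If $\sigma\ge0$, then $|q_k^lq_k^r|\le C\sigma^2$ and $E_k\le C\sigma^2+C\sigma D$.

In all cases $E\le(C-c_1\kappa)|\sigma|D+C\max(\sigma,0)^2$. Choosing $\kappa\ge C/c_1$ proves the claim.

**Summation.** We now sum $\Phi$ over all edges, and use $\Delta$ also for the difference of the approximations. The last terms in (5) add up to
$$
c\sum_ay_a\big(|\Delta^a_{\rm out}|-e^{-\mu\ell^a/c}|\Delta^a_{\rm in}|\big)+O(\delta)(|\Delta_{\rm out}|+|\Delta_{\rm in}|).
$$
By (4), there is $c_2>0$ such that, for small $\delta$ and up to terms controlled by the residuals,
$$
\dot\Phi\le(-\mu+C\delta)\Phi-c_2|\Delta_{\rm in}|+C|\Delta_{\rm out}-B'\Delta_{\rm in}| .
$$
Up to a factor $1+O(\delta)$, $\Phi$ equals $\sum\int(\beta_+|\Delta_+|+\beta_-|\Delta_-|)\,dx$. We apply Gronwall's lemma, replace $\Phi$ by this norm at both ends of the time interval, and pass to the limit.

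Finally, we chain these estimates over the common refinement of the two sets of windows. This costs a factor $1+O(\delta)$ per window, which is absorbed by $\mu-\mu'>0$ if $\delta$ is small. ∎

Condition (4) always holds with $y_a=1$ and $\mu$ sufficiently negative. So small solutions are unique on every network.

### 3.2. Exponential synchronization

**Theorem 3.2.** *Let $0<\mu<\mu_*$. For data $(z,Y)$ of sufficiently small size, the nodal observer has a small solution for all $t\ge0$, and it synchronizes with rate $\mu$.*

*Proof.* Fix $\mu_1\in(\mu,\mu_*)$ and let $N_{aa'}=|\hat B_{aa'}|e^{\mu_1\ell^{a'}/c}$. A directed edge that is not a blind pipe has a zero row or a zero column in $N$. Hence $r(N)=r(K_{\mu_1})<1$. The row vector $y=(1,\dots,1)(I-N)^{-1}$ is positive and satisfies (4) for $\mu_1$. Lemma 3.1 therefore gives (3) as long as $S$ is $\delta$-small.

Let the data have size $\varepsilon$, and suppose that $S$ is $\delta$-small on $[0,n\tau]$. By (E) and (1), we have $\|S(h)-S(0)\|\le C\varepsilon h$ for $h\le\tau$. Comparing $S$ with $0$ and with $S(\cdot+h)$ in Lemma 3.1 gives
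$$
\|S(t)\|\le C\varepsilon,\qquad\|S(t+h)-S(t)\|\le C\varepsilon h,
$$
with $C$ independent of $n$.

Since $\partial_xf(U)=g(U)-\partial_tU$ and $f$ is locally invertible, $S(t)$ has variation and supremum norm at most $C\varepsilon$. By (E), the solution continues to the next window and is $C'\varepsilon$-small there, with $C'$ independent of $n$. For $C'\varepsilon\le\delta$ the induction closes. ∎

## 4. Limits of synchronization for arbitrary observers

In this section there is at least one blind pipe, and $T>\ell_{\max}/c$ is fixed. By the Perron–Frobenius theorem, there is a row vector $y\ge0$ with $yK_{\mu_*}=y$ and $\max_ay_a=y_{a_0}=1$.

### 4.1. Short pulses and Burgers' equation

Choose $t_*\in(-\ell^{a_0}/c,0)$ such that the countable set
$$
\mathcal T=t_*+\sum_{\text{pipes }e}\mathbb Z\,\ell^e/c
$$
contains neither $0$ nor $T$.

We define a space-time graph $\Gamma$. Its *vertices* are the pairs $(\nu,t)$, where $\nu$ is a junction and $t\in\mathcal T\cap(0,T)$. Its *segments* are the pairs $s=(a,t_s)$, where $a$ is a directed pipe, $t_s\in\mathcal T$ and $-\ell^a/c<t_s<T$. We write $\ell^s=\ell^a$.

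If $a$ leads from $\nu$ to $\nu'$, then $s$ leads from $(\nu,t_s)$ to $(\nu',t_s+\ell^s/c)$. An end that is not a vertex is left loose. A segment with a loose start is a *source*. The past and the future of each segment, that is, the segments connected to it by a directed path, are finite sets.

A *flow* assigns to each segment an entropy solution $u_s$ of
$$
\partial_xu+\partial_\theta(u^2/2)=0,\qquad 0\le x\le\ell^s,\quad\theta\in\mathbb R .
$$
We require that the *entry profiles* $u_s(0,\cdot)$ have compact support and bounded variation, and that only finitely many are nonzero. At each vertex, the outgoing entry profiles must be obtained from the incoming *final profiles* $u_s(\ell^s,\cdot)$ by (2). A flow is determined by its data on the sources. In a *cut flow*, $u_s$ may in addition restart with a new profile at each measurement point.

Given a flow or a cut flow, we define the invariant carried by the directed pipe $a$ as
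$$
R^\varepsilon_a(t,x)=-\frac{c^2}{\alpha}\,\varepsilon\sum_{s=(a,t_s)}u_s\Big(x,\frac{t-t_s-x/c}{\varepsilon}\Big), \tag{8}
$$
where $x$ is measured from the start of $a$.

**Lemma 4.1.** *For small $\varepsilon$, the function $R^\varepsilon$ is $C\varepsilon$-small on $[0,T]$ with residual at most $C\varepsilon^3$, where $C$ depends on $u$. It satisfies (2) at the junctions. If $u$ is a flow, it also satisfies (2) at the measurement points.*

*Proof.* Condition (2) is inherited from $u$, because no segment starts or ends at time $0$ or $T$.

Insert front tracking approximations of the $u_s$ into (8), see [4, Chapter 6]. Their variation does not increase with $x$. So amplitudes, total strength and production are $O(\varepsilon)$. Shocks of $u_s$ give fronts with $\sigma<0$, and $\sum\max(\sigma,0)^2$ tends to zero with the mesh size.

By symmetry, consider a front of family $+$. Let $\bar R$ be the mean of its two values of $R_+$. The Rankine–Hugoniot condition for Burgers' equation gives $1/\omega=1/c-\alpha\bar R/c^2$, so $\omega=c+\alpha\bar R+O(\varepsilon^2)$. The remaining part of its defect is therefore at most $C|\sigma|(\varepsilon^2+|R_-|)$.

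The invariant $R_-$ is $O(\varepsilon)$. It is supported in finitely many strips of width $O(\varepsilon)$, which the front crosses transversally. Hence the defects contribute $O(\varepsilon^3)$. Finally, $g=O(\varepsilon^2)$ on a set of area $O(\varepsilon)$, and $g=0$ elsewhere. ∎

### 4.2. Separation of characteristics

Different routes of equal length form cycles in $\Gamma$, and waves on such routes can cancel. Let $\tilde\Gamma$ be the universal covering tree of the component of $\Gamma$ that contains $(a_0,t_*)$. Flows on $\tilde\Gamma$ are defined by the same rules. The next lemma allows us to transplant them to $\Gamma$.

**Lemma 4.2.** *Let $F$ be a finite connected set of vertices of $\tilde\Gamma$. There are a flow $\bar u$ on $\Gamma$ and, for each segment $\tilde s$ incident with $F$ and lying over $s$, an affine function $\xi_{\tilde s}$ on $[0,\ell^s]$, such that:*

1. *$\bar u_s$ equals the constant $\xi_{\tilde s}'$ near the graph of $\xi_{\tilde s}$;*
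2. *different $\tilde s$ over the same $s$ have disjoint graphs;*
3. *at each vertex of $F$, all incident $\xi_{\tilde s}$ take the same value.*

*Proof.* Let $z_1,\dots,z_n$ be the projections of the vertices in $F$ together with all vertices in their past, numbered in order of time. With their incident segments they form a finite graph $\Gamma_0$.

Let $X$ be an open ball around $0$ in the space of $C_b^1(\mathbb R)$ data on the sources of $\Gamma_0$. We take it so small that all resulting $u_s$ are classical and all maps $\varphi_s(\theta)=\theta+\ell^su_s(0,\theta)$ are diffeomorphisms.

For $u\in X$, the characteristics form a covering graph $\Lambda_u$ of $\Gamma_0$. Its vertices are the pairs $(z_i,\theta)$. If $s$ leads from $z_i$ to $z_j$, then the edge $(s,\theta)$ leads from $(z_i,\theta)$ to $(z_j,\varphi_s(\theta))$. For a walk $w$ in $\Gamma_0$, which may use segments in either direction, let $\varphi_w$ be the corresponding composition of the maps $\varphi_s^{\pm1}$.

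We claim that for every nonempty closed walk $w$ without backtracking, the closed set
$$
Z_w=\{(u,\theta)\in X\times\mathbb R:\ \varphi_w(\theta)=\theta\}
$$
has empty interior. Order such walks first by the largest index of a vertex they visit, and then by length. Suppose that $w$ is a minimal counterexample, with largest index $m$.

By Baire's theorem, we can choose $(u,\theta)$ in the interior of $Z_w$ such that $(u,\varphi_{w''}(\theta))\notin Z_{w'}$ for all smaller $w'$ and all walks $w''$ from the base point of $w$ to that of $w'$. Then $w$ lifts at $\theta$ to a simple cycle $\mathcal C$ of $\Lambda_u$. Moreover, in the component of $\mathcal C$, the vertices over $z_1,\dots,z_{m-1}$ span a forest. Every edge of $\mathcal C$ starts at a vertex of this forest.

Now vary the source data, and let $\psi(s,\theta)$ be the first variation of $u_s(0,\theta)$. The variation of the final profile at $\varphi_s(\theta)$ is $\psi(s,\theta)/\varphi_s'(\theta)$. So at each vertex of degree $d$ in $G$, the outgoing values $\psi$ arise from the incoming values $\psi/\varphi'$ through the $d\times d$ matrix in (2).

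This matrix is its own inverse and has no zero entry, and $d\ge3$. Hence the values on any three edges at a vertex can be prescribed. Indeed, three incoming values are free. Given two incoming values and one outgoing value, we adjust a third incoming value. The other cases follow by inverting the matrix.

Prescribe $\psi=1$ on one edge of $\mathcal C$ and $\psi=0$ on its other edges. Begin at the start of the chosen edge and move outwards through its tree. At each vertex at most three values are already prescribed: one on the edge by which we came, and two on $\mathcal C$. So $\psi$ extends to a solution of the vertex relations on this tree. On the other trees we put $\psi=0$.

The past of $\mathcal C$ contains finitely many source edges. We interpolate $\psi$ on them by a variation of the source data, whose first variation then agrees with $\psi$ on $\mathcal C$. Along the lift, it changes exactly one factor of $\varphi_w$ to first order. Thus $\varphi_w(\theta)$ has a nonzero derivative, which is impossible in the interior of $Z_w$. This proves the claim.

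By Baire's theorem again, for some $u$ the graph $\Lambda_u$ has a component that is a tree. The subtree of $\tilde\Gamma$ formed by $F$ and its incident segments lifts injectively into it. This defines characteristics $\xi_{\tilde s}$ with properties 2 and 3.

These characteristics depend only on the values of the source data at finitely many points. Keeping these values, we make the data constant near these points and cut them off slowly at infinity. This can be done within $X$, and it gives property 1. On all other sources of $\Gamma$ we take zero data. ∎

Let $\tilde u$ be a flow or a cut flow on $\tilde\Gamma$. Let $F$ contain all vertices incident with a segment on which $\tilde u\ne0$. For small $h>0$, put
$$
u_s(x,\theta)=\bar u_s(x,\theta)+\sum_{\tilde s\text{ over }s}h\,\tilde u_{\tilde s}\Big(x,\frac{\theta-\xi_{\tilde s}(x)}h\Big). \tag{9}
$$
The terms of the sum have disjoint supports, which lie in the regions where $\bar u_s$ is constant. By the scaling and Galilean invariance of Burgers' equation and by property 3, $u$ is a flow, respectively a cut flow, on $\Gamma$.

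### 4.3. Hiding a perturbation from the measurements

Fix a lift $s_0$ of the source $(a_0,t_*)$. Let $\mathcal D\subset\tilde\Gamma$ be the finite tree consisting of $s_0$ and all segments reached from it forwards in time through blind pipes only.

At each vertex of $\mathcal D$, exactly one incoming segment belongs to $\mathcal D$. The other incoming segments are called *side segments*. The outgoing segments outside $\mathcal D$ are called *exits*. For an exit $s$, let $L_s$ be the distance from its start to the first measurement point or boundary node.

A compactly supported Lipschitz function $\phi$ is *admissible* for a segment $s$ if $\operatorname{ess\,sup}\phi'<1/\ell^s$.

**Lemma 4.3.** *Every function that is admissible for a segment $s$ of $\tilde\Gamma$ is the final profile on $s$ for suitable data on the sources in the past of $s$, including $s$ itself.*

*Proof.* The map $\theta\mapsto\theta-\ell^s\phi(\theta)$ is bi-Lipschitz. So $\phi$ comes from a compactly supported Lipschitz entry profile $\phi_0$. If $s$ is a source, we are done.

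Otherwise, write $\phi_0=\phi_1-\phi_2$, where $\phi_1,\phi_2$ are compactly supported and Lipschitz, and their derivatives have an arbitrarily small upper bound. To obtain them, take the primitives of $\min(\phi_0',0)$ and $-\max(\phi_0',0)$ and add the same slowly rising ramp to both.

Let $d$ be the degree at the start of $s$. Let $\frac d{d-2}\phi_2$ arrive there through the pipe of $s$, let $\frac d2\phi_1$ arrive through another pipe, and let all other incoming profiles vanish. By (2), the entry profile of $s$ is then $\phi_0$. Both profiles are admissible. The incoming segments have disjoint pasts, since $\tilde\Gamma$ is a tree. The assertion follows by induction on the size of the past. ∎

We now introduce the distance condition:
$$
\text{every measurement point has distance at least }M^2\ell_{\max}\text{ from every junction.} \tag{10}
$$
It places no restriction on boundary nodes.

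**Lemma 4.4.** *Assume (10). There is a flow $\tilde u$ on $\tilde\Gamma$ that is Lipschitz and vanishes near $\theta=0$ on all segments of $\mathcal D$, with the following property. The entry profile $\phi_s$ of each exit $s$ is Lipschitz, vanishes near $0$, and satisfies*
$$
\int_0^{\theta_s}\phi_s\,d\theta+\frac{\theta_s^2}{2L_s}<0\qquad\text{for some }\theta_s>0. \tag{11}
$$

*Proof.* We take zero data on $s_0$ and prescribe admissible final profiles on the side segments. Their pasts are pairwise disjoint and do not contain $s_0$, so Lemma 4.3 realizes any such choice. Side profiles that are not mentioned below are zero.

Call a profile *weak* if its Lipschitz constant is at most $1/(M\ell_{\max})$. Along a blind pipe, a weak profile stays Lipschitz, and its Lipschitz constant grows by at most the factor $(1-1/M)^{-1}$. All coefficients in (2) at a junction have modulus at most $1-1/M$. So if no side profiles are added, a weak entry profile in $\mathcal D$ produces only weak entry profiles on its descendants.

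We first achieve (11) for a single exit $s$. Let it start at the vertex $z$, which lies over a junction $\nu_1$ of degree $d$. Let $e_0$ be the pipe of $s$. Since $d\ge3$, there is a pipe $e_1\ne e_0$ at $\nu_1$ whose incoming segment at $z$ is a side segment.

*Case 1: $e_0$ contains a measurement point.* Through $e_1$ we supply a profile that vanishes for $\theta\le1$, equals $-M(\theta-1)/L_s$ on $[1,5]$, and then returns slowly to zero. It is admissible. By (10) it is weak, and so are all profiles leaving $z$. Since $\phi_s$ is $2/d$ times this profile, we have $\int_0^5\phi_s\le-16/L_s$. Thus (11) holds with $\theta_s=5$.

*Case 2: $e_0$ leads to a boundary node and $L_s=\ell^s$.* Now the profile on $s$ may have to be steep. We confine the steep waves to one path by making the sum in (2) vanish at the later junctions they reach.

Extend $e_0,e_1$ to a path $e_0,e_1,e_2,\dots$ in $G$ without backtracking, where $e_{j-1}$ and $e_j$ meet at $\nu_j$. Stop at the first $e_j$, $j\ge1$, that is not blind, or when the length of $e_1,\dots,e_j$ exceeds $cT$.

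Let $\zeta$ vanish for $\theta\le0$, equal $\theta/\ell^s$ on $[0,1]$, and then decrease very slowly to zero. For small $\eta>0$, we supply at $z$
$$
(1-\eta)\zeta\ \text{ through }e_0,\qquad-(1+(d-1)\eta)\zeta\ \text{ through }e_1 .
$$
Both are admissible. By (2), the outgoing profiles are
$$
\phi_s=-(1+\eta)\zeta\ \text{ on }e_0,\qquad\zeta_1:=(1+(d-3)\eta)\zeta\ \text{ on }e_1,
$$
and the weak profile $-2\eta\zeta$ on the other pipes. So (11) holds with $\theta_s=1$.

Since $\zeta$ decreases slowly, the Burgers solution with datum $\zeta_1$ stays Lipschitz over the whole length of the path. Let $\zeta_j$ be its profile at $\nu_j$. Along $e_j$, the profile $\zeta_j$ evolves into $\zeta_{j+1}$. Lipschitz solutions are invariant under $(x,u)\mapsto(-x,-u)$. Hence, in the opposite direction, $-\zeta_{j+1}$ evolves into $-\zeta_j$. In particular, $-\zeta_j$ is admissible on $e_j$, and for $j\ge2$ the profile $\zeta_j$ is admissible on $e_{j-1}$.

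At the later vertices of $\mathcal D$ we proceed as follows.

- If $\zeta_j$ arrives at $\nu_j$ through $e_{j-1}$, we supply $-\zeta_j$ through $e_j$.
- If $-\zeta_j$ arrives at $\nu_j$ through $e_j$ and $j\ge2$, we supply $\zeta_j$ through $e_{j-1}$.
- If $-\zeta_1$ arrives at $\nu_1$ through $e_1$, we supply $(1-\eta)\zeta$ through $e_0$ and $(d-2)\eta\zeta$ through a third pipe. For small $\eta$, the latter is admissible and weak.

In each case the incoming profiles sum to zero, so each of them is reflected with the opposite sign. By induction, every entry profile in $\mathcal D$ is either weak, or $\zeta_j$ in the forward direction of $e_j$, or $-\zeta_{j+1}$ in the backward direction. Thus all solutions on $\mathcal D$ are Lipschitz. Finally, we translate all profiles slightly to the right, which preserves (11).

*All exits at once.* For each exit we now have side profiles supported in a compact interval $J_s\subset(0,\infty)$ that contains $\theta_s$. The resulting solutions on $\mathcal D$ are Lipschitz, so they remain supported in $J_s$.

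The scaling $u\mapsto hu(x,\theta/h)$ preserves slopes and (11), and it multiplies integrals by $h^2$. We scale the finitely many constructions by rapidly decreasing factors and add them. Their supports are disjoint, so they superpose exactly on $\mathcal D$, and the side profiles remain admissible. In (11), the larger constructions contribute nothing and the smaller ones contribute arbitrarily little. ∎

### 4.4. Lower bound for the error

**Theorem 4.5.** *Assume that there is a blind pipe, and put $c_0=\frac12e^{-|\mu_*|\ell_{\max}/c}$. Let $T>\ell_{\max}/c$ and $\eta>0$.*

*(i) There are an $\eta$-small solution $R$ of the original system and an $\eta$-small solution $S$ of the nodal observer with exact record $Y=Y_R$, such that*
$$
\|S(T)-R(T)\|\ge c_0e^{-\mu_*T}\|S(0)-R(0)\|>0. \tag{12}
$$

*(ii) If (10) holds, there are two $\eta$-small solutions $R,S$ of the original system that satisfy (12) and*
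$$
\int_0^T|Y_S-Y_R|\,dt\le\eta\,\|S(0)-R(0)\| .
$$

*Proof.* For (i) let $\tilde u=0$, and for (ii) let $\tilde u$ be the flow of Lemma 4.4. Let $\chi\ne0$ be smooth, with mean zero and support in $[-r,r]$. We take first $r$ and then $\|\chi\|_{C^1}$ small. Let $\tilde u^*$ be the flow obtained by adding $\chi$ to the datum on $s_0$.

**Size of the perturbation.** On each $s\in\mathcal D$, the difference $\tilde u^*_s-\tilde u_s$ is itself a smooth Burgers solution with mean zero and support in $[-r,r]$. Its $L^1(\mathbb R)$-norm $m(s)$ does not depend on $x$. At a vertex, this norm is multiplied by the entries of $K$.

For $s=(a,t_s)$, the relation $yK_{\mu_*}=y$ shows that $m(s)\,y_a\,e^{\mu_*t_s}$ is the sum of the same quantities over the successors of $s$ in $\mathcal D$. Let $\mathcal D_T$ be the set of segments in $\mathcal D$ that are under way at time $T$. For these, $|t_s-t_*-T|<\ell_{\max}/c$. Since $y_a\le y_{a_0}=1$, we obtain
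$$
\sum_{s\in\mathcal D_T}m(s)\ge2c_0e^{-\mu_*T}m(s_0). \tag{13}
$$

**The perturbation on the exits.** For (i), we replace $\tilde u^*$ by zero behind the first measurement point of each exit and on all later segments. The result is a cut flow.

For (ii), we claim that $\tilde u^*_s=\tilde u_s$ for $x\ge L_s$ on every exit. Put
$$
\Psi(\vartheta)=\int_0^\vartheta\phi_s\,d\theta+\frac{\vartheta^2}{2L_s}.
$$
By the Hopf–Lax formula [11, Section 11.4], a primitive of $\tilde u_s(L_s,\cdot)$ is
$$
\theta\mapsto\frac{\theta^2}{2L_s}+\min_\vartheta\Big(\Psi(\vartheta)-\frac{\theta\vartheta}{L_s}\Big).
$$
The same formula holds for $\tilde u_s^*$ with a function $\Psi^*$. Since the perturbation has mean zero, we can take $\Psi^*=\Psi$ outside $[-r,r]$. On $[-r,r]$, both functions and their derivatives are as small as we like.

Suppose that one of the two minima were attained in $[-r,r]$. Then $\theta/L_s$ would equal the derivative there, so both $\theta$ and the minimum would be close to zero. But the value at $\vartheta=\theta_s$ would be close to $\Psi(\theta_s)$, which is negative by (11). This is a contradiction. Hence the two minima agree for all $\theta$, and the claim follows.

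So in (ii) the two flows differ only on $\mathcal D$ and on the parts $x<L_s$ of the exits. In particular, they agree at all boundary nodes and measurement points.

**Return to the Euler equations.** Apply (9) to $\tilde u$ and $\tilde u^*$, with the same $F$, $\bar u$ and $h$, and then apply (8). Call the results $R^\varepsilon$ and $S^\varepsilon$. The contributions of different segments of $\mathcal D$ to the same invariant have disjoint supports. With $A=c^3h^2m(s_0)/\alpha$, inequality (13) gives, as $\varepsilon\to0$,
$$
\|S^\varepsilon(0)-R^\varepsilon(0)\|=(A+o(1))\varepsilon^2,\qquad\|S^\varepsilon(T)-R^\varepsilon(T)\|\ge(2c_0e^{-\mu_*T}A+o(1))\varepsilon^2 .
$$

Let $R$ solve the original system with the initial and boundary data of $R^\varepsilon$. By repeated use of (E), it exists on $[0,T]$ and is $O(\varepsilon)$-small. We apply Lemma 3.1 with unit weights and a sufficiently negative $\mu$. By Lemma 4.1, $R-R^\varepsilon$ is $O(\varepsilon^3)$ in $L^1$, both at time $T$ and in all traces.

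In (ii), let $S$ solve the original system with the data of $S^\varepsilon$. The same bound holds for $S-S^\varepsilon$. Since $Y_{S^\varepsilon}=Y_{R^\varepsilon}$, we get $\int_0^T|Y_S-Y_R|\,dt=O(\varepsilon^3)$.

In (i), let $S$ be the nodal observer with guess $S^\varepsilon(0)$ and record $Y_R$. The function $S^\varepsilon$ satisfies the nodal conditions of the observer for the record $Y_{R^\varepsilon}$, which differs from $Y_R$ by $O(\varepsilon^3)$ in $L^1$. So again $\|S(T)-S^\varepsilon(T)\|=O(\varepsilon^3)$.

Both assertions follow for small $\varepsilon$. ∎

**Corollary 4.6.** *The nodal observer does not synchronize with any rate $\mu>\mu_*$. If (10) holds, and in particular if only boundary measurements are taken, then no observer does.*

*Proof.* The first assertion follows from Theorem 4.5(i) by letting $T\to\infty$.

For the second, take $R,S$ from Theorem 4.5(ii), and give the observer the guess $S(0)$ and the record $Y_S$. By (3) with $S$ as the original solution, it returns $S(T)$. Then (3) with $R$ as the original solution yields
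$$
c_0e^{-\mu_*T}\le Ce^{-\mu T}+C\eta .
$$
Letting $\eta\to0$ and then $T\to\infty$ gives $\mu\le\mu_*$. ∎

**Example 4.7.** Consider two junctions of degree three, joined by a pipe of length $\ell$, with measurements at the four boundary nodes. It is noted in [14] that the linear nodal observer does not synchronize in finite time on this network. Here $\mu_*=(c/\ell)\ln3$. By Corollary 4.6, for entropy solutions no observer has a larger rate.

## 5. Minimal number of measurements

Let $k_\nu$ be the number of blind pipes at the junction $\nu$. For real numbers $\pi_\nu$ attached to the junctions, define
$$
Q(\pi)=\sum_{\text{blind pipes }\{\nu,\nu'\}}\frac{(\pi_\nu-\pi_{\nu'})^2}{d_\nu+d_{\nu'}-4}+\sum_\nu\frac{2-k_\nu}{d_\nu}\,\pi_\nu^2 .
$$

**Lemma 5.1.** *We have $\mu_*>0$ if and only if $Q$ is positive definite. In that case $G_b$ is a forest.*

*Proof.* An isolated junction contributes a positive term to $Q$ and nothing to $K$. So we may assume that $G_b$ is connected and contains a pipe. We have to show that $r(K)<1$ exactly if the smallest eigenvalue $\lambda$ of $Q$ is positive.

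The matrix of $Q$ is irreducible and has nonpositive off-diagonal entries. Hence $\lambda$ has a positive eigenvector $\pi$. For the blind pipe directed from $\nu$ to $\nu'$, put
$$
x_{\nu\nu'}=\frac{d_{\nu'}\pi_\nu+(d_\nu-4)\pi_{\nu'}}{d_\nu+d_{\nu'}-4},\qquad J_{\nu\nu'}=\frac{\pi_\nu-\pi_{\nu'}}{d_\nu+d_{\nu'}-4}.
$$
Then
$$
x_{\nu\nu'}+x_{\nu'\nu}>0,\qquad x_{\nu\nu'}-x_{\nu'\nu}=4J_{\nu\nu'},\qquad x_{\nu'\nu}=\pi_\nu-d_\nu J_{\nu\nu'} .
$$
We insert these identities into $(Kx)_{\nu\nu'}=(1-\frac4{d_\nu})x_{\nu'\nu}+\frac2{d_\nu}\sum_{\nu''}x_{\nu''\nu}$, where $\nu''$ runs over the neighbours of $\nu$ in $G_b$. This gives
$$
(x-Kx)_{\nu\nu'}=2\sum_{\nu''}J_{\nu\nu''}+\frac{2(2-k_\nu)}{d_\nu}\pi_\nu=2\lambda\pi_\nu .
$$

Let $r(K)<1$, so that $(I-K)^{-1}\ge0$. If $\lambda\le0$, then $x\le0$, which contradicts $x_{\nu\nu'}+x_{\nu'\nu}>0$.

Conversely, let $\lambda>0$, so that $Kx<x$. It suffices to prove $x>0$. Suppose not, and choose $x_{\nu\nu'}\le0$ with $\pi_\nu$ minimal. Then $(Kx)_{\nu\nu'}<0$, so $x_{\nu''\nu}<0$ for some $\nu''$. This forces $d_{\nu''}=3$ and $d_\nu\pi_{\nu''}<\pi_\nu$, contrary to minimality.

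Finally, the submatrix of $K$ belonging to both directions of a blind cycle has all row sums equal to one. So such a cycle implies $r(K)\ge1$. ∎

**Theorem 5.2.** *Fix the graph $G$ and the set of pipes that carry measurement points. With synchronization understood as in Definition 2.1, the following are equivalent.*

*(a) The form $Q$ is positive definite.*

*(b) The nodal observer synchronizes for every choice of the pipe lengths and of the positions of the measurement points.*

*(c) The nodal observer synchronizes for one such choice.*

*(d) For every such choice, some observer synchronizes.*

*If only boundary measurements are taken, they are also equivalent to:*

*(e) For one choice of the pipe lengths, some observer synchronizes.*

*The minimal number of measurement points for which (a)–(d) hold is*
$$
\beta+n_*-1 .
$$
*Here $\beta$ is the number of independent cycles of $G$. The number $n_*$ is the least number of components of a forest in $G$ whose vertices are all the junctions and whose form $Q$ is positive definite.*

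*If all junctions have degree four, then (a) holds exactly if every component of $G_b$ is one of the Dynkin diagrams $A_n$, $D_n$, $E_6$, $E_7$, $E_8$.*

*Proof.* By Lemma 5.1 and Theorem 3.2, (a) implies (b), and (b) implies the remaining statements.

If (a) fails, then $\mu_*\le0$ for all lengths. Corollary 4.6 excludes (c), and it excludes (e) when only boundary measurements are taken. It also excludes (d), because the measured pipes can be made so long that (10) is met.

Suppose that $G$ has $N$ junctions and $m$ pipes between junctions, so that $\beta=m-N+1$. A forest on the junctions with $n$ components contains $N-n$ pipes. Making it the blind graph requires $m-(N-n)=\beta+n-1$ measurement points.

If all junctions have degree four, then
$$
4Q(\pi)=2\sum_\nu\pi_\nu^2-2\sum_{\text{blind pipes }\{\nu,\nu'\}}\pi_\nu\pi_{\nu'} .
$$
This is the Cartan form of $G_b$. It is positive definite exactly for disjoint unions of the listed diagrams [18, Section 2.7]. ∎

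**Example 5.3.** If $G_b$ is a path, then $Q$ is positive definite. So if some simple path in $G$ visits all junctions, $\beta$ well-placed measurement points suffice, as in the linear theory.

**Example 5.4.** Consider a tree with ten junctions of degree three. A central junction has three neighbouring junctions, and each of these has two further neighbouring junctions. Measurements are taken at the twelve boundary nodes. The values $\pi=6,5,3$ on the three levels give $Q(\pi)=-11/2$. So no observer synchronizes, whatever the pipe lengths. For the linear wave equation on the same tree, the nodal observer synchronizes in $L^2$ by [14].

**Example 5.5.** Consider a tree with $N$ junctions of degree four, each adjacent to either one or four other junctions. Exactly $(N-2)/3$ of them are of the second kind. None of the Dynkin diagrams has a vertex of degree four, so each of these junctions needs a measurement point on one of its pipes. One point serves at most two junctions. Hence at least $(N-2)/6$ measurement points are needed for (a)–(d), although there is no cycle.

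**Remark 5.6.** The negative results exclude estimates of the form (3). They do not exclude convergence without linear dependence on the errors. For observers other than the nodal one, they also leave open whether measurement points that violate (10) allow a better rate.

## References

[1] D. Amadori, Initial-boundary value problems for nonlinear systems of conservation laws, NoDEA 4 (1997).

[2] K. Ammari, A. Duca, R. Joly, K. Le Balc'h, The graph geometric control condition, arXiv:2503.18864.

[3] G. Bastin, J.-M. Coron, A. Hayat, Global boundary stabilization of 1d systems of scalar conservation laws, arXiv:2604.05054.

[4] A. Bressan, *Hyperbolic Systems of Conservation Laws*, Oxford University Press, 2000.

[5] A. Bressan, T.-P. Liu, T. Yang, $L^1$ stability estimates for $n\times n$ conservation laws, Arch. Ration. Mech. Anal. 149 (1999).

[6] G. M. Coclite, N. De Nitti, M. Garavello, F. Marcellini, Feedback stabilization for entropy solutions of a $2\times2$ hyperbolic system of conservation laws at a junction, arXiv:2407.21137.

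[7] R. M. Colombo, G. Guerra, M. Herty, V. Schleper, Optimal control in networks of pipes and canals, SIAM J. Control Optim. 48 (2009). Numbering as in arXiv:0802.3613.

[8] R. M. Colombo, M. Herty, V. Sachers, On $2\times2$ conservation laws at a junction, SIAM J. Math. Anal. 40 (2008).

[9] J.-M. Coron, S. Ervedoza, S. S. Ghoshal, O. Glass, V. Perrollaz, Dissipative boundary conditions for $2\times2$ hyperbolic systems of conservation laws for entropy solutions in BV, J. Differential Equations 262 (2017).

[10] J.-M. Coron, H.-M. Nguyen, Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems, SIAM J. Math. Anal. 47 (2015).

[11] C. M. Dafermos, *Hyperbolic Conservation Laws in Continuum Physics*, 4th ed., Springer, 2016.

[12] R. J. DiPerna, A. Majda, The validity of nonlinear geometric optics for weak solutions of conservation laws, Comm. Math. Phys. 98 (1985).

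[13] É. Ghys, Groups acting on the circle, Enseign. Math. 47 (2001).

[14] J. Giesselmann, T. Kunkel, Identification of minimal number of measurements allowing synchronization of a nodal observer for the wave equation, arXiv:2409.20345.

[15] Q. Gu, T. Li, Exact boundary observability for quasilinear wave equations in a planar tree-like network of strings, J. Math. Pures Appl. 95 (2011).

[16] M. Gugat, J. Giesselmann, T. Kunkel, Exponential synchronization of a nodal observer for a semilinear model for the flow in gas networks, IMA J. Math. Control Inform. 38 (2021).

[17] J. Hu, P. G. LeFloch, $L^1$ continuous dependence property for systems of conservation laws, Arch. Ration. Mech. Anal. 151 (2000).

[18] J. E. Humphreys, *Reflection Groups and Coxeter Groups*, Cambridge University Press, 1990.

[19] E. D. Sontag, Y. Wang, Output-to-state stability and detectability of nonlinear systems, Systems Control Lett. 29 (1997).
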